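# Optimal Transport Counterfactuals under an Unknown Prior: Stability Ends at Log-Concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of counterfactual identification by optimal transport survives when the exogenous prior is unknown. De Sousa Ribeiro et al. (2025) identify multivariate counterfactuals by requiring each mechanism to be a Brenier map from a fixed prior. Other priors give other counterfactuals, but one may hope that all of them nearly agree when the treatment barely changes the outcome distribution. For images with $d$ i.i.d. pixels and a smooth positive pixel density, we prove that this holds uniformly in $d$ **if and only if the density is log-concave**. For every other such density, rescaling one pixel by a factor exponentially close to 1 forces a constant worst-case mean squared error *per pixel* on every method, even with unlimited data. The bound extends to Markov random fields with non-convex potentials. For some densities it is arbitrarily close to the error of ignoring the factual image. The proof constructs priors under which a small discrepancy between the treatment arms multiplies in a supercritical branching process.

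## 1 Introduction

Data can reveal the distribution of an outcome under each treatment, but not which outcomes belong to the same individual (Pearl, 2009). Counterfactual inference fills this gap with assumptions about the mechanism. For a scalar outcome, monotonicity in the exogenous noise is enough, and the distribution of the noise need not be known (Nasr-Esfahany et al., 2023). De Sousa Ribeiro et al. (2025) extend this approach to images by taking mechanisms to be gradients of convex functions. Their Theorem 4.12 fixes a uniform prior, and the proof of their Lemma 4.11 treats that choice as a normalisation.

How much does the prior matter? It cannot be learned, because every prior fits the observed distributions exactly. It also affects the counterfactuals (De Lara and Ganassali, 2025; Braun et al., 2026), so exact identification is lost without it. The natural remaining goal is approximate identification. When the two arms have the same distribution, every prior returns the factual image unchanged. A useful theory should therefore give a small error when the two distributions are close.

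This work locates the limit of such a theory. For log-concave outcomes, a classical convexity argument gives an error bound that is uniform in the prior and the dimension. We show that, for i.i.d. pixels and for nearest-neighbour Markov random fields, any failure of log-concavity destroys this conclusion. A change of size $e^{-cd}$ in one pixel then leaves a total squared error of order $d$. The loss occurs in the other pixels, whose joint distribution is unchanged.

## 2 Related Work

De Lara and Ganassali (2025) study compositions of Brenier maps as quantile-preserving matchings and show that they depend on the reference measure. Braun et al. (2026) give a Gaussian example of this dependence for the model considered here. These are the closest earlier results. They establish that the ambiguity exists, whereas we bound its size for almost identical arms in high dimension. Melnychuk et al. (2023) study partial identification of scalar counterfactuals without monotonicity.

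Quantitative stability of Brenier maps is usually studied for a fixed, regular source (Delalande and Mérigot, 2023). The sharp Hölder exponent is now known to be $1/3$ for uniform sources on convex bodies (OpenAI, 2026), and the same bound holds for strongly log-concave sources (Ruan, 2026). Letrouit (2025) constructs sources with poor stability under Wasserstein perturbations of the target. Here the source is unknown, log-concavity concerns the *target*, and the perturbation is small in relative entropy.

Our upper bound is a short consequence of Ambrosio et al. (2008). The contribution is the converse, which borrows three ideas. Cutting two bodies by parallel hyperplanes goes back to Hadwiger and Ohmann (1956). Realising a hierarchical transport as a limit of Brenier maps is due to Carlier et al. (2010). Our second-moment identity is an instance of the Bochner-type formula behind displacement convexity (Otto and Villani, 2000). Cover and Zhang (1994) give a related characterisation of log-concavity through the entropy of dependent sums.

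## 3 Preliminaries

### 3.1 Monotone Mechanisms

Unless stated otherwise, all laws are absolutely continuous and compactly supported. Consider a Markovian structural causal model (SCM) with a binary parent:

$$X:=\nabla\phi_{\mathrm{PA}}(U),\qquad U\sim P,\qquad U\perp\!\!\!\perp \mathrm{PA},$$

where $\phi_0,\phi_1$ are convex on $\mathbb R^d$. Let $\mu$ and $\nu$ be the laws of the outcome in the control and treated arms.

By Brenier's (1991) theorem, every prior $P$ admits a.e. unique gradients $\nabla\phi_0,\nabla\phi_1$ that produce $\mu,\nu$. Each gives the unique coupling maximising $\mathbb E\langle U,X\rangle$, and each is a.e. invertible. The counterfactual transport map is

$$T_P^*=\nabla\phi_1\circ(\nabla\phi_0)^{-1}.$$

### 3.2 Optimal Transport: Stability & Convexity

We use two further results.

**Stability** (Villani, 2008, Theorem 5.20). On a compact set, weak limits of optimal couplings for the quadratic cost are optimal.

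**Convexity** (Ambrosio et al., 2008, Section 9.4). If $\mu$ is log-concave, then $\mathrm{KL}(\cdot\,\|\,\mu)$ is convex in $t$ along the laws of $(1-t)\nabla\phi_0(U)+t\nabla\phi_1(U)$, for every prior.

## 4 Counterfactual Stability: Theoretical Analysis

All proofs are in Appendix A.

### 4.1 Problem Statement

We give the analyst the exact laws $\mu,\nu$ and the knowledge that the mechanisms are Brenier maps. Only the prior is withheld.

**Definition 4.1 (Minimax Counterfactual Error).** The identified set $\mathcal T(\mu,\nu)$ is the closure in $L^2(\mu)$ of the maps $T^*_P$. The minimax error per coordinate is

$$\mathcal R(\mu,\nu)=\inf_{\hat T}\ \sup_P\ \frac1d\,\mathbb E_{X\sim\mu}\|\hat T(X)-T_P^*(X)\|^2 .$$

**Remark 4.2.** Neither object changes if priors must have smooth positive densities on $[0,1]^d$ (Lemma 5.1). Our lower bounds therefore hold within the regularity assumptions of De Sousa Ribeiro et al. (2025, Lemma 4.6). Note that $\mathcal R(\mu,\mu)=0$. For outcomes in $[0,1]^d$, always predicting the mid-grey image gives $\mathcal R\le1/4$.

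### 4.2 The Log-Concave Threshold

**Proposition 4.3 (Log-Concave Stability).** If $\mu$ is log-concave on $[0,1]^d$, then $\mathcal R(\mu,\nu)\le\sqrt{\mathrm{KL}(\nu\|\mu)}$ for every $\nu$. If $\mu$ is also a product measure, then $\mathcal R(\mu,\nu)\le\sqrt{\mathrm{KL}(\nu\|\mu)/d}$.

For the converse, a very simple treatment suffices. Given $X\sim\mu$ on $[0,1]^d$ and $a>0$, let $\mu^{(a)}$ be the law of

$$(e^{-a}X_1,X_2,\dots,X_d).$$

For a positive $C^1$ density, a change of variables gives

$$\mathrm{KL}(\mu^{(a)}\|\mu)\le a\,(1+\|\partial_1\log\mu\|_\infty).\tag{1}$$

**Theorem 4.4 (Stability Dichotomy).** Let $\rho$ be a positive $C^2$ density on $[0,1]$, and let $\mu=\rho^{\otimes d}$ with $d\ge2$.

1. If $\rho$ is log-concave, then $\mathcal R(\mu,\mu^{(a)})\le C\sqrt{a/d}$ for all $a>0$.
2. If $\rho$ is not log-concave, then
$$\mathcal R(\mu,\mu^{(a)})\ge c\qquad\text{whenever}\qquad e^{-cd}\le a\le c.$$

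The constants $c,C>0$ depend only on $\rho$.

The constant $c$ supplied by our proof is very small. The error itself, however, can approach the trivial upper bound.

**Theorem 4.5 (Maximal Error).** For every $\delta>0$ there is a smooth positive density $\rho$ on $[0,1]$ such that, for all sufficiently small $a>0$,

$$\liminf_{d\to\infty}\ \mathcal R\big(\rho^{\otimes d},(\rho^{\otimes d})^{(a)}\big)\ge\tfrac14-\delta .$$

**Remark 4.6.** Under the uniform prior, the counterfactual rescales the first pixel and leaves the others alone. In Theorem 4.5, two other priors fit the same data and return images that are almost negatives of each other.

**Corollary 4.7 (Exponential Sample Complexity).** Let $\rho$ and $c$ be as in Theorem 4.4(2). Let $\hat\theta$ be a 95% upper confidence bound for $\theta=d^{-1}\mathbb E\|T^*_P(X)-X\|^2$, based on $m$ samples per arm and valid for all SCMs of Section 3.1. If both arms have law $\rho^{\otimes d}$, so that $\theta=0$, then

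$$\mathbb P(\hat\theta\ge c/2)\ge0.95-C\sqrt{m\,e^{-cd}}.$$

### 4.3 Dependent Outcomes

The lower bound requires only conditional independence of some of the pixels.

**Definition 4.8 (Log-Convex Patch).** For $0<\kappa\le1$, a density $f$ on $\mathbb R$ has a *$\kappa$-patch* if it is $C^2$ on an interval of length $\kappa$ and satisfies there

$$f\ge\kappa,\qquad|(\log f)'|\le1/\kappa,\qquad\kappa\le(\log f)''\le1/\kappa .$$

**Theorem 4.9 (General Lower Bound).** For every $\kappa$ there are $c,C>0$ with the following property. Let $\mu$ have a positive $C^2$ density on $[0,1]^d$. Suppose that the coordinates in $K\subseteq\{2,\dots,d\}$ are conditionally independent given the others. Let $N$ be the random number of them whose conditional density has a $\kappa$-patch. Let $\nu$ be the law of $(S(X_1),X_2,\dots,X_d)$, where $S$ is $C^1$ and increasing with $|\log S'|\le c$. Then

$$d\,\mathcal R(\mu,\nu)\ \ge\ \mathbb E\Big(cN-C\log\frac1{|\log S'(X_1)|}\Big)_+ ,$$

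where the integrand is zero if $S'(X_1)=1$.

**Corollary 4.10 (Markov Random Fields).** On a square grid with $d$ pixels, let $\mu\propto\exp(-\sum_{i\sim j}\psi(x_i-x_j))$ on $[0,1]^d$, where $\psi\in C^2[-1,1]$ is even. If $\psi$ is convex, then $\mathcal R(\mu,\mu^{(a)})\le C\sqrt a$. Otherwise $\mathcal R(\mu,\mu^{(a)})\ge c$ for all large $d$ and all $e^{-cd}\le a\le c$. The constants depend only on $\psi$.

The second case includes edge-preserving potentials such as $\psi(y)=\log(1+y^2/\sigma^2)$ with $0<\sigma<1$.

## 5 Worst-Case Priors via Parallel Cuts

For a set $J$ of coordinates, define

$$D_J(\mu,\nu)=\sup_{F,F'\in\mathcal T(\mu,\nu)}\mathbb E\sum_{i\in J}\big(F_i(X)-F_i'(X)\big)^2 .$$

The triangle inequality gives $\mathcal R\ge D_J/(4d)$.

A *cut* divides $\mu$ and $\nu$ by hyperplanes with the same normal, placed so that corresponding sides have equal mass. Conditioning on corresponding sides gives two pairs of laws, called *cells*. Cells may be cut again.

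**Lemma 5.1 (Operations on Identified Sets).**

1. $\mathcal T$ is equivariant under a common invertible linear map of both arms, and under separate translations of the arms.
2. For a product of pairs, $\mathcal T$ contains the products of their identified maps. Hence $D_J$ is superadditive over independent groups of coordinates.
3. $D_J$ is lower semicontinuous under weak convergence of both arms within a compact set. Smooth positive priors on $[0,1]^d$ give a dense subset of $\mathcal T$.
4. After finitely many cuts, any choice of one identified map per cell glues to an element of $\mathcal T(\mu,\nu)$. Hence $D_J(\mu,\nu)$ is at least the mass-weighted average of $D_J$ over the cells.

**Registers and Fuel.** We use two kinds of coordinates, each independent of all the others.

- A *register* with *imbalance* $a$ is uniform on $[0,1]$ under control and uniform on $[0,e^a]$ under treatment.
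- A *fuel coordinate* has the same density $f=e^{-V}$ in both arms. It has mean zero and support $[-1,b]$, with $0<b\le1$ and $V\in C^2[-1,b]$.

Fix any pair of laws on the remaining coordinates, and a set $J$ of those coordinates. Write $W(\mathbf a;\mathbf f)$ for $D_J$ when registers with imbalances $\mathbf a$ and fuel coordinates with densities $\mathbf f$ are adjoined.

**One Step.** A *step* with slope $0<s<\min(1,e^a)$ turns one register and one fuel coordinate into two registers. Draw $t=\pm s$ with equal probabilities, and then draw $x$ with density $f(x)(1+tx)$. Let $\tau$ be the increasing map from this density to $f(x)(1+te^{-a}x)$. The new imbalances are

$$a_1=\log\tau'(x),\qquad a_2=\log\frac{e^a+t\tau(x)}{1+tx}.\tag{2}$$

The law of $(t,x)$ does not depend on $a$.

**Lemma 5.2 (Steps Are Realisable).** For every step,

$$W(a,\mathbf a;f,\mathbf f)\ge\mathbb E\,W(a_1,a_2,\mathbf a;\mathbf f).$$

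Moreover, the pair consisting only of the register and the fuel coordinate has $D_{\{x\}}\ge\mathbb E(\tau(x)-x)^2$.

By induction, the first inequality extends to any finite sequence of steps chosen by a measurable adaptive rule.

**Lemma 5.3 (Second-Moment Identity).** Put

$$w=1+tx,\qquad v=\frac{t}{fw}\int_{-1}^xyf(y)\,dy,\qquad\xi_1=v',\qquad\xi_2=\frac{1+tv}{w}.$$

Then $\tau(x)=x+av+O(a^2)$ and $a_j=\xi_ja+O(a^2)$. Furthermore,

$$\mathbb E(\xi_1^2+\xi_2^2)=1+\mathbb E\big[(\log f)''\,v^2\big].\tag{3}$$

**Remark 5.4.** Identity (3) explains the threshold. To leading order, log-concave fuel cannot increase the expected sum of squared imbalances, while log-convex fuel does. This alone is not enough, because the gain is spread over ever more registers. However, a step with slope $1-\epsilon$ multiplies an imbalance by about $1/\epsilon$ with probability about $\epsilon^2$. It concentrates the gain at the cost of a constant factor that does not depend on $\epsilon$. Any gain, compounded for long enough, exceeds this cost.

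Let $\eta$ be the small absolute constant fixed in Appendix A.2. Let $\mathcal F_\lambda$ be the class of fuel densities with $|V'|\le\eta$ and $\lambda\le-V''\le1$.

**Proposition 5.5 (Chain Reaction).** For every $\lambda>0$ there are $a_0\in(0,\frac12]$ and $c_1,C_1>0$ with the following property. Call a register *strong* if its imbalance has absolute value in $[a_0/512,a_0]$. Start from one register with $0<|a|\le a_0$ and any $n$ fuel coordinates from $\mathcal F_\lambda$. Then some adaptive sequence of steps leaves $Q\le n+1$ strong registers, where

$$\mathbb EQ\ge c_1n-C_1\log(1/|a|).$$

In addition, a strong register paired with a fuel coordinate from $\mathcal F_\lambda$ has $D_{\{x\}}\ge c_1$.

## 6 Conclusion

In one dimension, monotonicity identifies counterfactuals without knowledge of the prior. In high dimension, an approximate form of this guarantee survives for log-concave outcomes and nearly equal arms. Within the two image models studied here, it survives nowhere else. Extending it to multimodal or edge-preserving models therefore requires further assumptions, such as quantitative restrictions on the prior or the mechanism.

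# Appendices

## A Proofs: Counterfactual Stability

### A.1 Parallel Cuts

**Proof of Lemma 5.1.** For (1), if $X=\nabla\phi(U)$, then $AX+b=\nabla\tilde\phi(A^{-\top}U)$ with $\tilde\phi(u)=\phi(A^\top u)+\langle b,u\rangle$. The new prior does not depend on $b$. For (2), take a product prior and add the potentials.

For the rest we use an elementary fact about uniformly bounded random vectors.

> $(*)$ If $(X_k,Y_k)\Rightarrow(X,F(X))$ and $(X_k,Y_k')\Rightarrow(X,F'(X))$, then $(X_k,Y_k,Y_k')\Rightarrow(X,F(X),F'(X))$.

Indeed, every limit point is concentrated on both graphs. In particular, $(X,F_k(X))\Rightarrow(X,F(X))$ implies $F_k\to F$ in $L^2$.

For (3), let $(P_k,\mu_k,\nu_k)\to(P,\mu,\nu)$ weakly within a compact set. By stability and uniqueness, both optimal couplings converge. By $(*)$, so does the joint law of the factual and counterfactual outcomes. Taking two fixed priors and applying $(*)$ again proves lower semicontinuity. Taking $\mu,\nu$ fixed shows that $T_P^*$ is continuous in $P$. Finally, any prior is a weak limit of smooth positive densities on a cube, and translating or dilating a prior does not change $T_P^*$.

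For (4), it suffices to treat one cut, with normal $\theta$, and maps given by priors $P^\pm$ on the upper and lower cells. Let $I$ be Bernoulli with mean equal to the mass of the upper cell. Draw $U_0$ from $P^+$ if $I=1$ and from $P^-$ otherwise. Let $X^\circ\sim\mu$ be the image of $U_0$ under the corresponding Brenier map.

Now use the prior $U_0+kI\theta$, and let $X_k\sim\mu$ be its Brenier image. Optimality gives

$$k\,\mathbb E[I\langle\theta,X_k\rangle]+\mathbb E\langle U_0,X_k\rangle\ \ge\ k\,\mathbb E[I\langle\theta,X^\circ\rangle]+\mathbb E\langle U_0,X^\circ\rangle .$$

Among all $X\sim\mu$, the quantity $\mathbb E[I\langle\theta,X\rangle]$ is maximal exactly when $I$ is the indicator that $X$ lies above the cut. Thus $X^\circ$ maximises it, and so does every limit point $(I,U_0,X)$ as $k\to\infty$. The display also gives $\mathbb E\langle U_0,X\rangle\ge\mathbb E\langle U_0,X^\circ\rangle$. Uniqueness in each cell forces $X=X^\circ$. The same holds in the treated arm, and $(*)$ completes the proof. ∎

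**Proof of Lemma 5.2.** Let $u$ be the register, $x$ the fuel coordinate and $r=e^a$. Cut the control arm along $u=(1+sx)/2$ and the treated arm along $u=(r+sx)/2$. These hyperplanes are parallel. Since $s<\min(1,r)$ and $f$ has mean zero, they halve both laws.

After reflecting $u$ in the upper cell and translating, the two cells are

$$\{0\le u\le(1+tx)/2\}\ \text{ (control)},\qquad\{0\le u\le(r+tx)/2\}\ \text{ (treated)},\qquad t=\pm s.$$

In these cells, $x$ has density $f(x)(1+tx)$ under control and $f(x)(1+tx/r)$ under treatment. We may therefore cut $x$ along a fine grid in the control arm and along its image under $\tau$ in the treated arm.

Take the cell containing a given $x$, and translate both of its $x$-intervals to start at zero. In both arms, divide that coordinate by the mesh and divide $u$ by $(1+tx)/2$. As the mesh tends to zero, the two coordinates converge to independent registers with the imbalances (2). The other coordinates are unaffected. Lemma 5.1 and Fatou's lemma give the first claim.

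Every map glued from these cells sends the fuel coordinate to $\tau(x)+o(1)$. The product map $(u,x)\mapsto(ru,x)$ also belongs to the identified set. Comparing the two gives the second claim. ∎

**Proof of Lemma 5.3.** Let $G(x)=\int_{-1}^xf$ and $M(x)=\int_{-1}^xyf(y)\,dy$. The map $\tau$ solves

$$G(\tau)+te^{-a}M(\tau)=G(x)+tM(x).$$

Differentiating in $a$ and in $x$ gives, respectively,

$$\partial_a\tau=\frac{te^{-a}M(\tau)}{f(\tau)(1+te^{-a}\tau)},\qquad a_1+a_2=a+V(\tau)-V(x).\tag{4}$$

The first equation gives $\tau=x+av+O(a^2)$, and hence $a_2=\xi_2a+O(a^2)$.

Put $z=V'v$. Expanding $(fwv)'=f\,(w-1)$ shows that

$$\xi_1+\xi_2=1+z.\tag{5}$$

The second equation in (4) now gives $a_1=\xi_1a+O(a^2)$. These equations also show that the error terms are uniform over $x$ and over densities with $|V'|,|V''|\le1$, provided $s$ is bounded away from 1.

Next, using $1+tv=w\xi_2$,

$$\begin{aligned}(fwv\cdot V'v)'&=f\,\big[(w-1)z+wV''v^2+wz\xi_1\big],\\ \big(f(2v+tv^2)\big)'&=f\,\big[2w\xi_1\xi_2-z(1+w\xi_2)\big].\end{aligned}$$

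By (5), the difference of the right-hand sides is

$$fw\,\big[z(1+\xi_1+\xi_2)-2\xi_1\xi_2+V''v^2\big]=fw\,\big[\xi_1^2+\xi_2^2-1+V''v^2\big].$$

Since $f$ has mean zero, $v$ vanishes at both endpoints. Integrating proves (3). ∎

### A.2 The Chain Reaction

**Proof of Proposition 5.5.** We combine two kinds of steps into rounds, and then iterate the rounds.

*Gain.* First let $f$ be uniform on $[-1,1]$. Then $\xi_2=1-\xi_1$ and $\xi_1=tx+O(s^2)$. Identity (3) gives $\mathbb E\xi_1=\mathbb E\xi_1^2=s^2/3+O(s^3)$. Therefore

$$\mathbb E\big(|\xi_1|^{5/2}+|\xi_2|^{5/2}\big)=1-\tfrac52\mathbb E\xi_1+\tfrac{15}8\mathbb E\xi_1^2+O(s^{5/2})=1-\tfrac5{24}s^2+O(s^{5/2}).$$

Fix $s_0\in(0,\frac12)$ for which this is less than 1.

As $\|V'\|_\infty\to0$, we have $b\to1$ and $f\to\frac12$ uniformly. By their definitions and (5), the functions $v,\xi_1,\xi_2$ converge uniformly to their values for uniform $f$. We can therefore fix an absolute constant $\eta\le1/4$ such that, at slope $s_0$, the condition $|V'|\le\eta$ keeps the moment above at most 1 and keeps $\mathbb Ev^2$ bounded below. By (3), there is $\gamma=\gamma(\lambda)>0$ such that every $f\in\mathcal F_\lambda$ satisfies

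$$\mathbb E(\xi_1^2+\xi_2^2)\ge1+\gamma,\qquad\mathbb E\big(|\xi_1|^{5/2}+|\xi_2|^{5/2}\big)\le1.\tag{6}$$

The lower bound on $\mathbb Ev^2$, together with Lemmas 5.2 and 5.3, also proves the last claim of the proposition once $a_0$ is small.

*Concentration.* For $f\in\mathcal F_\lambda$ we have $\max f\le2\min f$ and $\min f\ge1/4$. Take slope $s=1-\epsilon$ with $0<\epsilon\le1/2$. Call the step *successful* if $t=s$ and $x\le-1+\epsilon/4$. On this event $\epsilon\le w\le2\epsilon$ and $-\frac12\le v\le0$. Hence

$$\mathbb P(\text{success})\ge\frac{\epsilon^2}{32},\qquad\text{and on success}\quad\frac1{4\epsilon}\le\xi_2\le\frac1\epsilon.\tag{7}$$

*One round.* Choose an integer $H$ with $(1+\gamma)^H\ge2^{15}$, put $B=2^{H+1}$, and let $\ell\in\{4,\frac18\}$. Starting from one register, apply steps of slope $s_0$ along a full binary tree of depth $H$. For each leaf, let $\Xi$ be the product of the multipliers $\xi_j$ along its path. By (6),

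$$\mathbb E\sum\Xi^2\ge2^{15},\qquad\mathbb E\sum|\Xi|^{5/2}\le1.$$

Keep the leaves with $2^{-H/2}\le|\Xi|\le2\ell$. The smaller leaves contribute at most 1 to the first expectation. The larger ones contribute at most $(2\ell)^{-1/2}\le2$.

To each kept leaf, apply a concentration step with $\epsilon=|\Xi|/(4\ell)$. The second output of each successful step is an *offspring* of the round. By (7), the number $Z$ of offspring satisfies

$$Z\le B,\qquad\mathbb EZ\ge\frac{2^{15}-3}{512\,\ell^2}\ge2,$$

and each offspring has a total multiplier of absolute value in $[\ell,4\ell]$. The round uses at most $B$ fuel coordinates.

Every path has at most $H+1$ steps, and all slopes are bounded away from 1. Hence there is $a_0>0$ such that, for an input with $|a|\le a_0$, all the steps are admissible and every offspring imbalance $a'$ satisfies

$$\ell|a|/2\le|a'|\le8\ell|a|.$$

Use $\ell=4$ if $|a|\le a_0/32$, and $\ell=\frac18$ otherwise. Then

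$$\min\big(2|a|,\ a_0/512\big)\le|a'|\le a_0.\tag{8}$$

*Iteration.* Keep a stack that initially holds the given register. Repeatedly remove the top register, run a round on it with fresh fuel, and push its offspring. Stop when the stack is empty or after $\lfloor n/B\rfloor$ rounds.

Let $\Sigma_k$ be the size of the stack after $k$ rounds. While it is positive, its increments lie in $[-1,B]$ and have conditional mean at least 1. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, the process $\exp(-\Sigma_k/B^2)$ is a supermartingale. The stack therefore stays nonempty with probability at least $p=1-e^{-1/B^2}$. Summing the increments gives $\mathbb E\Sigma_k\ge pk$.

Because the search is depth-first, registers of the same generation on the stack are siblings. There are thus at most $B$ of each generation. By (8), every register of generation at least $\lceil\log_2(1/|a|)\rceil$ is strong. Therefore

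$$\mathbb EQ\ge p\lfloor n/B\rfloor-B\lceil\log_2(1/|a|)\rceil ,$$

which has the required form because $|a|\le1/2$. Each step adds one register, so $Q\le n+1$. ∎

### A.3 The Threshold

**Proof of Proposition 4.3.** Assume $\Delta=\mathrm{KL}(\nu\|\mu)<\infty$. Fix a prior, and put $Y=T_P^*(X)$ and $Z=(X+Y)/2$. By convexity, the law of $Z$ has relative entropy at most $\Delta/2$ with respect to $\mu$.

The function $g(x)=d^{-1}\sum_i(x_i-\frac12)^2$ takes values in $[0,\frac14]$. The parallelogram law and Pinsker's inequality give

$$\tfrac1d\mathbb E\|X-Y\|^2=2\,\mathbb E[g(Y)-g(X)]-4\,\mathbb E[g(Z)-g(X)]\le\tfrac12\sqrt{\Delta/2}+\sqrt{\Delta/4}\le\sqrt\Delta .$$

The identity predictor therefore attains the first bound.

If $\mu$ is a product, the marginal relative entropies sum to at most the joint one. Applying Pinsker's inequality to each coordinate, followed by Cauchy–Schwarz, replaces $\Delta$ by $\Delta/d$. ∎

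**Proof of Theorem 4.9.** Cut every coordinate outside $K$ along a fine grid. In the treated arm, cut coordinate 1 along the image of the grid under $S$. Corresponding pieces have equal mass.

Fix a value $z$ of the coordinates outside $K$, and rescale these coordinates in the cell containing $z$. As the mesh tends to zero, the cell converges to a product of:

- one register with imbalance $a=\log S'(z_1)$;
- registers with imbalance zero;
- the coordinates in $K$, with their conditional densities given $z$ in both arms.

By Lemma 5.1 and Fatou's lemma, it suffices to show that this product has $D_K\ge cN-C\log(1/|a|)$ when $a\ne0$.

In each $\kappa$-patch, choose an interval of length $h=\eta\kappa$, and cut both arms at its endpoints. In a random cell, let $n$ be the number of coordinates lying in their chosen intervals. Then $\mathbb En\ge\kappa hN$.

Centre each of these coordinates, reflect it if necessary, and divide it by the distance from its mean to the farther endpoint. This distance lies in $[h/2,h]$. The result is a fuel coordinate from $\mathcal F_\lambda$, with $\lambda=\kappa h^2/4$.

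Apply Proposition 5.5 to $\lfloor n/2\rfloor$ of them, and let $J$ consist of the other $\lceil n/2\rceil$. At least $Q-1$ strong registers can then be paired with distinct coordinates of $J$. By Lemma 5.2 and superadditivity, the cell satisfies

$$D_K\ge\frac{h^2}4\,c_1\Big(c_1\lfloor n/2\rfloor-C_1\log(1/|a|)-1\Big)$$

in the original units. Average over the cells, and absorb the additive constants using $|a|\le1/2$. ∎

**Proof of Theorem 4.4.** Part 1 follows from Proposition 4.3 and (1).

In part 2, $(\log\rho)''$ is positive somewhere, so $\rho$ has a $\kappa$-patch for some $\kappa$. Apply Theorem 4.9 with $K=\{2,\dots,d\}$ and $S(x)=e^{-a}x$. Writing $c',C'$ for its constants, we obtain

$$d\,\mathcal R\ge c'(d-1)-C'\log(1/a).$$

The claim follows with $c=c'/(2+2C')$. ∎

**Proof of Corollary 4.7.** Let $\mu=\rho^{\otimes d}$ and $a=e^{-cd}$. We may assume $a\le c$, since otherwise the bound is trivial for large $C$. The identity is one possible predictor, so Theorem 4.4 gives a prior with $\theta\ge c/2$ for the arms $(\mu,\mu^{(a)})$. Under that model, $\mathbb P(\hat\theta\ge c/2)\ge0.95$. By (1) and Pinsker's inequality, the law of its sample is within $C\sqrt{ma}$ in total variation of the law under $(\mu,\mu)$. ∎

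**Proof of Corollary 4.10.** If $\psi$ is convex, use Proposition 4.3 and (1).

Otherwise choose $y\in(0,1)$ with $\psi''(y)<0$. Let $K$ be the interior pixels of one chessboard colour, excluding pixel 1. They are conditionally independent given the rest. If the four neighbours of such a pixel are close enough to $(1-y)/2$, its conditional density has a $\kappa$-patch near $(1+y)/2$, with $\kappa=\kappa(\psi)$.

All single-site conditional densities are bounded below by a constant depending only on $\psi$. The event above therefore has probability bounded below, and $\mathbb EN$ is of order $d$. Now apply Theorem 4.9. ∎

### A.4 Maximal Error

A register with a large imbalance can be reused to flip many nearly binary pixels.

**Lemma A.1 (Flipping).** Fix $L\ge1$ and $r>1$. Let $r_k\to r$, and let the densities $\rho_k$ on $[0,1]$ converge weakly to a fair bit on $\{0,1\}$. Consider one register with imbalance $\log r_k$, and a set $J$ of $L$ independent coordinates with density $\rho_k$ in both arms. Then

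$$\liminf_k D_J\ge L(1-1/r).$$

**Proof.** We first describe two schemes of cuts for exact bits. Let $u$ be the register, $x$ the first bit, and $z=u+x$. Cut along $z$ at the quantiles $\frac1{2r}$, $\frac12$ and $1-\frac1{2r}$. The thresholds are $\frac1r,\,1,\,2-\frac1r$ under control and $1,\,\frac{1+r}2,\,r$ under treatment.

In the two outer cells, $x$ is constant in each arm. The register is uniform on an interval of length $1/r$ under control and of length 1 under treatment.

The two inner cells have total mass $1-1/r$. In each of them:

- under control, $x$ is constant and $z$ is uniform on an interval of length $(r-1)/r$;
- under treatment, $x$ is a fair bit independent of $z$, which is uniform on an interval of length $(r-1)/2$.

Cut each inner cell at the median of $rx+z$ in the first scheme, and at the median of $rx-z$ in the second. Both cuts halve the control interval and separate the two values of the treated bit. They assign opposite treated bits to each half.

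In every resulting cell, $x$ is constant in each arm, and $u$ is uniform on intervals whose lengths have ratio $r$. The other bits are unaffected. We can thus rescale $u$ and repeat for all $L$ bits. The two schemes produce the same partition of the control arm, and they disagree on each treated bit with probability $1-1/r$.

For $(r_k,\rho_k)$, use the same normals and the same masses. In each arm, couple the variables so that they converge almost surely to those above. In the limit, each linear functional used for a cut has an atomless law on its cell. By induction over the cuts, the indicator of every cell therefore converges in probability. Gluing identified maps along the two schemes, by Lemma 5.1(4), gives the claim. ∎

**Proof of Theorem 4.5.** Let $\delta$ be small and $R=1/\delta$. Fix the fuel density $f\propto e^{\eta x^2/2}$ on $[-1,1]$. We will choose $\rho$ to have an interval of mass $1/4$ on which its conditional law is an affine copy of $f$. No constant below depends on any other feature of $\rho$.

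Reserve $\lceil\delta d\rceil$ coordinates other than the first, and cut them at the endpoints of this interval. With probability tending to 1, at least $\delta d/5$ of them become fuel. As in the proof of Theorem 4.9, fine cuts turn coordinate 1 into a register with imbalance $-a$.

*Many strong registers.* For a fixed starting imbalance and large $n$, Proposition 5.5 and the bound $Q\le n+1$ give

$$\mathbb P(Q\ge c_1n/2)\ge c_1/3.$$

This is uniform over imbalances bounded away from zero. Choose $k$ with $(1-c_1/3)^k\le\delta$, and use $k-1$ steps of slope $s_0$ to obtain $k$ registers.

For our $f$, the functions $\xi_1,\xi_2$ are analytic and not identically zero. All $k$ total multipliers are therefore almost surely nonzero. Hence there is $C_\delta$ such that, for all small $a$, all $k$ imbalances have absolute value in $[a/C_\delta,a_0]$ with probability at least $1-\delta$.

Run a separate chain reaction from each, with $n=\lfloor\delta d/(12k)\rfloor$. With probability at least $1-2\delta-o(1)$, we obtain at least $c_1n/2$ strong registers. Enough fuel remains for one more step on each.

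*Large imbalances.* Consider a strong register with imbalance $\log r$. At $t=s$ and $x=-1$ we have $\tau=-1$, so (2) and (4) give

$$e^{a_2}=\frac{r-s}{1-s},\qquad e^{a_1}=\frac{r(1-s)}{r-s}.$$

As $s\uparrow\min(1,r)$, one of these tends to infinity. Choose $s$, continuously in $r$, so that it equals $2R$. By continuity and compactness, the step produces a register with $e^{a_j}\in[R,3R]$ with probability bounded below in terms of $R$.

By the law of large numbers, we obtain at least $c_2d$ such registers with probability at least $1-2\delta-o(1)$. Here $c_2>0$ depends only on $\delta$.

*Choice of $\rho$.* Put $L=\lceil1/c_2\rceil$. By Lemma A.1 and compactness of $[R,3R]$, each such register gives $D_J\ge L(1-2\delta)$ on a block of $L$ coordinates, provided $\rho$ is weakly close enough to a fair bit. Choose a smooth positive $\rho$ this close, placing its fuel interval near 0.

Divide the unreserved coordinates into blocks of length $L$, discarding the remainder, and give each block its own register. Lemmas 5.1 and 5.2 yield

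$$\liminf_{d\to\infty}\ 4\mathcal R\ \ge\ (1-2\delta)^2(1-\delta)\ \ge\ 1-5\delta .$$

Renaming $\delta$ completes the proof. ∎

## B Assumptions: Scope & Limitations

**Priors.** The worst-case priors can be taken smooth and positive, but we do not bound their derivatives or density ratios uniformly in $d$. The results do not settle the error over smaller classes, such as log-concave priors. They also leave intact the uniqueness of the counterfactual map when the prior is known.

**Constants.** The log-concavity threshold and the value $1/4$ in Theorem 4.5 are sharp. We do not determine the limiting error for a given non-log-concave density, or the smallest perturbation that produces a constant error.
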